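\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf E}
\newcommand{\h}{\mathsf h}
\newcommand{\Id}{\mathbf I}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\C}{\mathcal C}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title{Capacity Bounds and Degrees of Freedom of Oversampled Gaussian Phase Noise Channels with General Time-Limited Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete-time oversampled phase noise channel, without fading inside a sample, is considered for any pulse confined to one symbol interval and any Gaussian phase process with stationary increments and a spectral density. Capacity is bounded from above by a single spectral integral. If the phase increment over each lag $t\le1$ has variance at most $\sigma^2\sqrt t$, the bound is within $c(1+\sigma^4)$ nats of capacity for every power $P$, oversampling factor $L$ and pulse, where $c$ is an absolute constant. For slightly smoother phases and a fixed waveform of full support, a log-determinant formula gives the capacity up to an error that vanishes as $P,L\to\infty$. For free-running oscillators with spectral tail $|\omega|^{-\beta}$, $\beta>3/2$, this yields the degrees of freedom of waveforms with power-law edges and of the best pulse, and the constant term of capacity for rectangular pulses when $L\gg P^{1/\beta}$. For Wiener phase noise and $L=\lfloor P^\alpha\rfloor$, the best pre-log is $\min\{(1+\alpha)/2,1\}$. One fixed, unbounded waveform attains it.
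\end{abstract}

\section{Introduction}

A receiver that takes several samples per symbol can distinguish a jump of the transmitted phase from the drift of an oscillator. Its accuracy depends on how rough the drift is and on where the pulse places its energy. Barletta and Rini \cite{BR17} treated Wiener drift and rectangular pulses. They proved an outer bound which limits the pre-log to $3/4$. They also asked whether this limit is caused by the modeling assumptions, and whether a waveform with non-uniform energy can do better. This paper extends their outer bound to general pulses and Gaussian phase spectra, shows that the extension is tight under a smoothness condition, and answers the question on waveforms.

\subsubsection*{State of the Art}
With \emph{one sample per symbol}, Lapidoth \cite{Lap} found the high-SNR capacity for stationary ergodic phase noise of finite entropy rate. For Wiener phase noise, capacity is known to within a constant \cite{BRgap}.

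With \emph{oversampling}, Ghozlan and Kramer \cite{GK14} reached pre-log $3/4$ by comparing the samples on the two sides of a symbol boundary. Converses were given in \cite{BK15} and \cite{BR17}. The closest later work is \cite{BR20}, where the Wiener variance also scales with the power and the generalized degrees of freedom (GDoF) are found in three regimes.

For the \emph{continuous-time} channel, inner bounds that account for the fading caused by the receive filter appear in \cite{BKlow,GK17}. These oversampling and continuous-time asymptotics all concern Wiener phase noise and rectangular pulses. A cosine-squared pulse is examined numerically in \cite{GK17}.

\subsubsection*{Contribution}
As in \cite{BR17}, fading inside a sample is neglected and pulses do not overlap.

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:outer} -- Outer bound:} Th.~\ref{th:outer} holds for every power, oversampling factor, pulse and Gaussian phase spectrum.

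\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:inner} -- Tightness:} If the increment variance is at most $\sigma^2t^\nu$ with $\nu\ge1/2$, the gap to capacity is bounded in terms of $\sigma$ alone (Th.~\ref{th:gap}). If $\nu>1/2$ and the waveform is fixed with full support, a multi-letter refinement has vanishing gap as $P,L\to\infty$ (Th.~\ref{th:vanish}).

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:dof} -- Degrees of freedom:} For Wiener phase noise, Th.~\ref{th:wiener} gives an elementary formula for every pulse, with a gap depending only on $\sigma$. For free-running oscillators with tail $|\omega|^{-\beta}$, $\beta>3/2$, Th.~\ref{th:dof} gives the GDoF of waveforms with power-law edges and of the best pulse.

\smallskip\noindent
$\bullet$ \textbf{Sec.~\ref{sec:const} -- Constant term:} For the same oscillators, rectangular pulses and $L\gg P^{1/\beta}$, Th.~\ref{th:const} gives the capacity up to $o(1)$ through the top eigenvalue of an explicit kernel.

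\subsubsection*{Paper Organization}
Sec.~\ref{sec:model} defines the channel, and Sec.~\ref{sec:known} collects earlier results and tools. Secs.~\ref{sec:outer}--\ref{sec:const} contain the new results. Sec.~\ref{sec:concl} lists what remains open.

\section{System Model}\label{sec:model}

Time is measured in symbol periods, logarithms are natural, and $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$. For $0\le m<M$ and $0\le l<L$, put $t_{m,l}=m+l/L$ and
\begin{equation}\label{eq:ch}
Y_{m,l}=\sqrt{w_l}\,X_m\,e^{j(\Theta_*+\Theta(t_{m,l}))}+W_{m,l},\qquad \E|X_m|^2\le P .
\end{equation}
The $W_{m,l}$ are i.i.d.\ $\mathcal{CN}(0,2)$, $\Theta_*$ is uniform on $[0,2\pi)$, and $X,\Theta_*,\Theta,W$ are independent.

The \emph{pulse} $w$ is any probability vector of length $L$. A \emph{waveform} is a probability density $\mu$ on $[0,1]$, describing the distribution of energy in time. It defines the pulse $w_l=\int_{l/L}^{(l+1)/L}\mu$ for each $L$. The rectangular waveform is $\mu=1$. We write $w_k^+$ and $w_k^-$ for the sums of the first $k$ and of the last $k$ entries of $w$.

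The process $\Theta$ is centered Gaussian, with $\Theta(0)=0$ and stationary increments. It has an even spectral density $S$ with $\int\min\{1,\omega^2\}S<\infty$, meaning that
\begin{equation}\label{eq:spec}
\E\Big(\sum_i x_i\Theta(t_i)\Big)^2=\frac1{2\pi}\int\Big|\sum_ix_ie^{j\omega t_i}\Big|^2S(\omega)\,d\omega
\quad\text{whenever }\sum_ix_i=0 .
\end{equation}
Let $v(t)=\E\Theta(t)^2$. The channel of \cite{BR17} has $S=\sigma^2/\omega^2$ and $\mu=1$. Some results need one of the following conditions.

\smallskip\noindent
$(\mathrm H_\nu)$, for $\frac12\le\nu\le1$: \ $v(t)\le\sigma^2t^\nu$ for $0\le t\le1$.

\smallskip\noindent
$(\mathrm S_\beta)$, for $\beta>\frac32$: \ $|\omega|^\beta S(\omega)\to s_0\in(0,\infty)$ as $|\omega|\to\infty$, and $1/(\omega^2S(\omega))$ is locally integrable.

\smallskip
The last requirement is what we mean by a \emph{free-running} oscillator. Condition $(\mathrm S_\beta)$ covers Wiener noise ($\beta=2$, $s_0=\sigma^2$) and fractional Brownian motion with Hurst index above $1/4$. It also covers $S=s_0\omega^{-2}(1+\omega^2)^{1-\beta/2}$, which models flicker ($\beta=3$) and random-walk ($\beta=4$) frequency noise. Since $v(t)=\frac2\pi\int\sin^2(\omega t/2)S(\omega)d\omega$, it implies $(\mathrm H_\nu)$ with $\nu=\min\{\beta-1,1\}>1/2$ and some $\sigma$.

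Capacity and GDoF are defined as in \cite{BR17}:
\[
\C=\lim_{M\to\infty}\frac1M\sup I(X;Y),\qquad
D(\alpha)=\lim_{P\to\infty}\frac{\C}{\log P}\ \text{ with }L=\lfloor P^\alpha\rfloor .
\]
We use three standard reductions.
\begin{enumerate}
\item The limit $\C$ exists, and is the same under the weaker constraint $\E\|X\|^2\le MP$. To see this, concatenate independent copies of a block that satisfies the weaker constraint, with a uniformly random offset. The result satisfies \eqref{eq:ch}. Mutual information is superadditive for independent inputs, so the asymptotic rate is at least that of the block.
\item We set $\Theta_*=0$, because $0\le I(X;Y|\Theta_*)-I(X;Y)\le I(\Theta_*;Y|X,\Theta)\le\log(1+MP/2)$.
\item We take $X_m=A_me^{j\Phi_m}$ with $A_m\ge0$ and with $\Phi$ i.i.d.\ uniform and independent of $A$. Rotating the symbols by independent uniform phases cannot reduce $I(X;Y)$, as one sees by conditioning on the rotations.
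\end{enumerate}
As in \cite{GK14,BK15}, we then split the rate as $I(X;Y)=I(A;Y)+I(\Phi;Y|A)$.

\section{Known Results}\label{sec:known}

The result that we extend is the following. It is not used in the proofs.

\begin{thm}{\bf Wiener noise and rectangular pulses \cite{BR17}.}\label{th:old}
For $S=\sigma^2/\omega^2$ and $\mu=1$, at high SNR,
\begin{equation}\label{eq:old}
\C\le\frac12\log\Big(1+\frac P2\Big)+\log2\pi+\frac12\log\bigg(\frac PL\Big(\sqrt{1+\tfrac{4L^2}{\sigma^2P}}-1\Big)\bigg),
\end{equation}
and $D(\alpha)=\min\{(1+\alpha)/2,\,3/4\}$.
\end{thm}

The idea of bounding the phase rate by a Bayesian Fisher information comes from \cite{BR17}. There it is computed by a recursion that relies on the Markov property of the Wiener process. We use two classical results instead.

\emph{Efroimovich's inequality} \cite{Ef}, see also \cite[Sec.~2.2]{ALPC}. Let $U\in\mathbb R^M$ and $Y$ have a joint density $p$ such that $\sqrt{p(\cdot,y)}$ is Lipschitz and compactly supported for each $y$. If $\mathbf J=\E[\nabla_u\log p\,(\nabla_u\log p)\T]$ is finite, then
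\begin{equation}\label{eq:efr}
\h(U|Y)\ge\tfrac12\log\det(2\pi e\,\mathbf J^{-1}).
\end{equation}

\emph{The matrix Szeg\H o theorem} \cite{WM}. Let a stationary vector sequence have spectral density matrix $\mathbf f$, with $\log\det\mathbf f$ integrable. Then the covariance matrix of $M$ consecutive terms has log-determinant $\frac M{2\pi}\int_{-\pi}^\pi\log\det\mathbf f+o(M)$.

\section{Outer Bound}\label{sec:outer}

Let $g=(\sqrt{w_l})_l$ and $G=\diag(g)$. For almost every $\omega\in[-\pi,\pi]$, define an $L\times L$ matrix and a scalar by
\[
\mathbf S(\omega)_{l,l'}=\sum_{k\in\mathbb Z}S(\omega+2\pi k)\,e^{j(\omega+2\pi k)(l-l')/L},\qquad
q(\omega)=P\,g\T\big(\Id+PG\mathbf S(\omega)G\big)^{-1}g .
\]

\begin{thm}{\bf Outer bound for every pulse and spectrum.}\label{th:outer}
For all $P$, $L$, $w$ and $S$,
\begin{equation}\label{eq:U}
\C\le\U:=\frac12\log(1+P)+\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(1+4q(\omega)\big)\,d\omega+\frac12\log\frac{8\pi}{e^3}.
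\end{equation}
\end{thm}

All our bounds are expressed through one matrix. Identify $\Theta$ with its vector of $ML$ samples, and let $K$ be its covariance. Let $B$ be the $ML\times M$ matrix with $(Bu)_{m,l}=u_m$. For $a\in[0,\infty)^M$, put
\[
\Gamma=\diag(a_m\sqrt{w_l}),\qquad\Sigma=\Id+\Gamma K\Gamma,\qquad Q(a)=B\T\Gamma\Sigma^{-1}\Gamma B,\qquad Q_P=Q(\sqrt P\,\mathbf 1).
\]
Thus $Q(a)$ is the Fisher information about $\phi$ in the linear model $\Gamma(B\phi+\Theta)+\mathcal N(0,\Id)$. Completing the square gives
\begin{equation}\label{eq:primal}
u\T Q(a)u=\min_z\big\{\|z\|^2+\|\Gamma(Bu-K^{1/2}z)\|^2\big\}.
\end{equation}
Hence, in the semidefinite order, $Q$ is nondecreasing and concave in $(a_m^2)_m$. Also $Q(a)\preceq\diag(a_m^2)$, and $Q(ta)\succeq t^2Q(a)$ for $0\le t\le1$.

\begin{IEEEproof}[Proof of Th.~\ref{th:outer}]
\emph{Amplitudes.} With $Z\sim\mathcal N(0,\Id)$ independent of $A$,
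\[
I(A;Y)\le I(A;Y|\Phi,\Theta)=I(A;A+Z)\le\tfrac M2\log(1+P).
\]

\emph{Phases.} Fix $A=a$ and $r\in(0,1]$. We lift the phases from the circle to the line. Let $U_m$ be i.i.d.\ with density
\[
p_r(x)=\frac1{2\pi}\cos^2\frac{(|x|-\pi(1-r))^+}{4r},\qquad|x|\le\pi(1+r).
\]
Since $\cos^2+\sin^2=1$, the variable $U_m\bmod2\pi$ is uniform, and we take it as $\Phi_m$. Then $I(\Phi;Y)=I(U;Y)$. Direct integration gives $\h(U_m)=\log2\pi+r\log(4/e)$ and $\int(p_r')^2/p_r=1/(4r)$.

Write $\Theta=K^{1/2}N$ with $N$ standard Gaussian. The derivative of the log-density of $(U,N,Y)$ in the direction $(u,-z,0)$ is
\begin{equation}\label{eq:score}
\sum_mu_m\frac{p_r'(U_m)}{p_r(U_m)}+z\T N+(Bu-K^{1/2}z)\T\Gamma\widetilde W,
\end{equation}
where $\widetilde W_{m,l}=\im(W_{m,l}e^{-j(U_m+\Theta(t_{m,l}))})$. The vector $\widetilde W$ is standard Gaussian and independent of $(U,N)$, so the three terms are independent and centered.

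The derivative in $N$ integrates to zero over $N$. Therefore the conditional mean of \eqref{eq:score} given $(U,Y)$ is the score of $(U,Y)$ in the direction $u$. By Jensen's inequality, for every $z$,
\[
u\T\mathbf Ju\le\|u\|^2/(4r)+\|z\|^2+\|\Gamma(Bu-K^{1/2}z)\|^2 .
\]
By \eqref{eq:primal}, $\mathbf J\preceq Q(a)+\Id/(4r)$. Applying \eqref{eq:efr} and adding the amplitude term, we get
\begin{equation}\label{eq:finite}
I(X;Y)\le I(A;A+Z)+\frac12\E\log\det\Big(\frac{2\pi}e\Big(Q(A)+\frac{\Id}{4r}\Big)\Big)+Mr\log\frac4e .
\end{equation}

\emph{Spectral form.} Take $r=1$. By concavity and monotonicity, $\E\log\det(\Id+4Q(A))\le\log\det(\Id+4Q_P)$. So \eqref{eq:U} will follow from
\begin{equation}\label{eq:szego}
\lim_{M\to\infty}\frac1M\log\det(\Id+4Q_P)=\frac1{2\pi}\int_{-\pi}^\pi\log(1+4q).
\end{equation}
With $a=\sqrt P\mathbf1$, let $\Sigma_\lambda=\Sigma+\lambda\Gamma BB\T\Gamma$. Then $\det(\Id+4Q_P)=\det\Sigma_4/\det\Sigma_0$. The matrix $\Sigma_\lambda$ is the covariance of the $L$-vectors
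\[
V_m=Z_m'+\sqrt P\,G\,(\Theta(t_{m,l}))_l+\sqrt{\lambda P}\,Z_m''\,g,\qquad 0\le m<M,
\]
where $Z'_m\in\mathbb R^L$ and $Z''_m\in\mathbb R$ are independent standard Gaussians. The differences $V_{m+1}-V_m$ are stationary, with spectral density $|1-e^{j\omega}|^2(\Id+PG\mathbf SG+\lambda Pgg\T)$. The covariance of $V_0$ given these differences lies between $\Id/M$ and $\operatorname{Cov}(V_0)$; for the lower bound, condition also on $\Theta$ and $Z''$. It thus contributes $O(\log M)$ to $\log\det\Sigma_\lambda$. The determinants of the spectral densities for $\lambda=4$ and $\lambda=0$ have ratio $1+4q$. The Szeg\H o theorem now gives \eqref{eq:szego}.
\end{IEEEproof}

\section{Inner Bound and Tightness}\label{sec:inner}

For $A$ with a density on $(0,\infty)^M$ and finite power, let
\begin{equation}\label{eq:F}
F(A)=\frac1M\Big(\h(A)+\frac12\E\log\det Q(A)\Big)-1,\qquad
\F=\limsup_{M\to\infty}\ \sup_{\E\|A\|^2\le MP}F(A).
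\end{equation}
This is a Fisher-volume formula of the kind known for a fixed-dimensional parameter observed many times \cite{CB,YC}. Here the dimension tends to infinity first, so all errors must be controlled per symbol.

For a run $J$ of consecutive indices in $\{0,\dots,L-1\}$, write $|J|=\#J/L$ and $w(J)=\sum_{l\in J}w_l$. Call $J$ \emph{light} if it is empty or $Pw(J)<|J|^{-\nu}$. Put
\[
\ell=\min\Big\{1,\ \frac1L+2\max_{J\text{ light}}|J|\Big\}.
\]

\begin{lem}{\bf Inner bound.}\label{lem:inner}
Assume $(\mathrm H_\nu)$ and $P\ge1$. Let $A$ have a density, with $\E\|A\|^2\le MP$ and $A_m^2\ge\vartheta P$ for all $m$, where $0<\vartheta\le1$. Then
\[
\frac1MI(X;Y)\ge F(A)-c_\vartheta(1+\sigma^4)\Big(\ell^{\,\nu-1/2}+P^{-\frac{2\nu-1}{2\nu+2}}\Big),
\]
where $c_\vartheta$ depends only on $\vartheta$.
\end{lem}

\begin{IEEEproof}
We may assume that $\h(A)$ is finite. The constant $c$ depends only on $\vartheta$ and may change from line to line. Within symbol $m$, write $\psi_l=\Phi_m+\Theta(t_{m,l})$. For a run with $w(J)>0$, put
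\[
\bar Y_J=\sum_{l\in J}\sqrt{\frac{w_l}{w(J)}}\,Y_{m,l}=\frac{A_m}{\sqrt{w(J)}}\sum_{l\in J}w_le^{j\psi_l}+\bar W_J,\qquad\bar W_J\sim\mathcal{CN}(0,2).
\]

\emph{Step 1: amplitudes.} We use a weighted version of the double-filtering receiver of \cite{GK17}. Let $N=\lceil P^{3/(2\nu+2)}\rceil$, and split the indices into $N$ groups according to $\lfloor lN/L\rfloor$. For a group of zero weight, let $\bar Y_J$ be independent $\mathcal{CN}(0,2)$ noise generated by the receiver. Let $R$ be the norm of $(\bar Y_J)_J\in\mathbb C^N$, and let $\rho$ be the norm of its noiseless part.

Choose an index $l_J$ in each nonempty group. The Cauchy--Schwarz inequality gives
\[
A_m\ge\rho\ge A_m\sum_J\sum_{l\in J}w_l\cos(\psi_l-\psi_{l_J}).
\]
Since $1-\cos x\le x^2/2$, the Gaussian fourth moment yields $\|A_m-\rho\|_2\le\sigma^2N^{-\nu}\|A_m\|_2$, where $\|\cdot\|_2$ is the root mean square.

Given $A_m$ and $\psi$, we have $\E R^2=\rho^2+2N$, and $\operatorname{Var}R\le1$ by the Gaussian Poincar\'e inequality. Hence $0\le\sqrt{\rho^2+2N}-\E R\le(2N)^{-1/2}$, and $\E(R-\sqrt{\rho^2+2N})^2\le1+1/(2N)$. So $R'=\sqrt{A_m^2+2N}-R$ satisfies
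\[
\|R'\|_2\le1+\frac1{4N}+\sigma^2N^{-\nu}\|A_m\|_2 .
\]
A change of variables gives $\h(A_m|R)=\h(R'|R)+\frac12\E\log(1+2N/A_m^2)$. Bound $\h(R'|R)$ by the Gaussian entropy and average over $m$:
\begin{equation}\label{eq:amp}
\frac{\h(A|Y)}M-\frac12\log2\pi e\le\frac1{4N}+\frac{\sigma^2\sqrt P}{N^\nu}+\frac N{\vartheta P}\le c(1+\sigma^2)P^{-\frac{2\nu-1}{2\nu+2}} .
\end{equation}

\emph{Step 2: local phase estimates.} From now on, condition on $A=a$. We use a second partition, adapted to the pulse. Scan the indices from the left, and close the current run at the first index at which it is not light. Call that index the anchor $l_J$ of the run. Since $P\ge1$, at least one run closes. Append the light remainder to the last closed run, keeping its anchor, and call the resulting runs \emph{clusters}.

A cluster is not light, and consists of its anchor and two adjacent light runs. Therefore
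\begin{equation}\label{eq:cl}
Pw(J)\ge|J|^{-\nu},\qquad P\sum_{l\in J}w_l\Big|\frac{l-l_J}L\Big|^{3\nu}\le2|J|^{2\nu},\qquad
\eta:=\sum_J|J|^{2\nu}\le\ell^{\,2\nu-1}\le1 .
\end{equation}
Let $\check\psi_J$ be the value of $\arg\bar Y_J$ nearest to $\psi_{l_J}$. The principal argument satisfies $|\arg(1+x)|\le\pi|x|$ for complex $x$, so
\[
|\check\psi_J-\psi_{l_J}|\le\pi\sum_{l\in J}\frac{w_l}{w(J)}|\psi_l-\psi_{l_J}|+\frac{\pi|\bar W_J|}{a_m\sqrt{w(J)}} .
\]
Take sixth moments, and use Jensen's inequality, $(\mathrm H_\nu)$ and \eqref{eq:cl}. This gives
\begin{align}
\E|\check\psi_J-\psi_{l_J}|^6&\le c(1+\sigma^6)|J|^{3\nu},\label{eq:m1}\\
a_m^2\sum_{l\in J}w_l\,\E|\psi_l-\check\psi_J|^6&\le c(1+\sigma^6)\frac{a_m^2}P|J|^{2\nu}.\label{eq:m2}
\end{align}

\emph{Step 3: cycle slips.} Let $J,J'$ be adjacent clusters of one symbol. The receiver knows $\Delta=\check\psi_{J'}-\check\psi_J$ only modulo $2\pi$. The missing datum is the integer $k$ nearest to $\Delta/2\pi$. It satisfies $|k|\le(\Delta/\pi)^6$, so \eqref{eq:m1} gives $\E|k|\le c(1+\sigma^6)(|J|+|J'|)^{3\nu}$.

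An integer variable with $\E|k|=x$ has entropy at most $(1+x)\log(1+x)-x\log x+\min\{x,1\}\log2$, which is at most $cx^{2/3}$. The list $\mathbf k$ of all these integers, over all symbols, therefore has entropy
\begin{equation}\label{eq:slip}
H(\mathbf k)\le c(1+\sigma^4)M\eta .
\end{equation}

\emph{Step 4: linearization.} From $(Y,\mathbf k)$ one can compute $\check\psi_J+2\pi n_m$ for all clusters of symbol $m$, where $n_m$ is a single unknown integer. In the manner of a classical one-step estimator, define for $l\in J$
\[
V_{m,l}=a_m\sqrt{w_l}\,(\check\psi_J+2\pi n_m)+\im\big(Y_{m,l}e^{-j\check\psi_J}\big).
\]
Then $V=\Gamma\big(B(\Phi+2\pi n)+\Theta\big)+\zeta+\xi$, where
\[
\zeta_{m,l}=\im(W_{m,l}e^{-j\check\psi_J}),\qquad
\xi_{m,l}=a_m\sqrt{w_l}\,\big(\sin(\psi_l-\check\psi_J)-(\psi_l-\check\psi_J)\big).
\]
By \eqref{eq:m2}, $\E\|\xi\|^2\le c(1+\sigma^6)\eta\|a\|^2/P$.

We claim that, given $(\Phi,\Theta)$, the vector $\zeta$ is centered with covariance at most $\Id$, although $\check\psi_J$ depends on the noise. Different clusters are conditionally independent, so consider one. Its noise orthogonal to the unit vector $(\sqrt{w_l/w(J)})_{l\in J}$ is circular and independent of $\bar W_J$. The corresponding part of $\zeta$ is thus standard Gaussian and independent of $\bar W_J$. Write $\bar Y_J=\rho_J e^{j\varphi}+\bar W_J$. The remaining coordinate of $\zeta$ is $\rho_J\sin(\check\psi_J-\varphi)$, which is symmetric about zero. For independent standard Gaussians $Z_1,Z_2$, its second moment is
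\[
\E\frac{\rho_J^2Z_2^2}{(\rho_J+Z_1)^2+Z_2^2}
=\int_0^\infty\frac{\rho_J^2\,e^{-x\rho_J^2/(1+2x)}}{(1+2x)^2}\,dx=1-e^{-\rho_J^2/2}\le1,
\]
where we used $1/y=\int_0^\infty e^{-xy}dx$. This proves the claim. Consequently $\Gamma\Theta+\zeta$ is centered with covariance at most $\Sigma$.

\emph{Step 5: phases.} Let $Q=Q(a)\succ0$ and $\Pi=Q^{-1/2}B\T\Gamma\Sigma^{-1}$. Then $\Pi\Gamma B=Q^{1/2}$ and $\Pi\Sigma\Pi\T=\Id$, so $\|\Pi\|\le1$. Hence $Q^{-1/2}\Pi V=\Phi+2\pi n+\mathcal E$, with
\[
\E\|Q^{1/2}\mathcal E\|^2=\E\|\Pi(\Gamma\Theta+\zeta+\xi)\|^2\le Ms^2,\qquad s=1+\sqrt{\E\|\xi\|^2/M}.
\]
As an auxiliary posterior for $\Phi$, take $\mathcal N(Q^{-1/2}\Pi V,\,s^2Q^{-1})$ wrapped modulo $2\pi$. Its density at $\Phi$ is at least the $\mathcal N(0,s^2Q^{-1})$ density at $\mathcal E$. Thus $\h(\Phi|Y,\mathbf k)\le\frac12\log\det(2\pi es^2Q^{-1})$, and
\[
I(\Phi;Y|A=a)\ge\frac12\log\det\Big(\frac{2\pi}eQ(a)\Big)-M\log s-H(\mathbf k).
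\]
The average of $\log s$ over $A$ is at most $c(1+\sigma^3)\sqrt\eta$. Combining this with \eqref{eq:amp}, \eqref{eq:cl} and \eqref{eq:slip} proves the lemma.
\end{IEEEproof}

To compare the inner and outer bounds we need estimates of determinants. With $e_m$ the standard basis vectors, put $u_m=e_m+\dots+e_{M-1}$, $d_0=e_0$, and $d_m=e_m-e_{m-1}$ for $m\ge1$.

\begin{lem}\label{lem:det}
Let $Q\succ0$, $\lambda>0$ and $\epsilon=\frac1M\sum_md_m\T Q^{-1}d_m$. Then
\begin{gather}
-\sum_m\log d_m\T Q^{-1}d_m\le\log\det Q\le\sum_m\log u_m\T Qu_m,\label{eq:had}\\
0\le\log\det(Q+\lambda\Id)-\log\det Q\le2M(\lambda\epsilon)^{1/3}.\label{eq:reg}
\end{gather}
\end{lem}

\begin{IEEEproof}
Both $(u_m)$ and $(d_m)$ are bases of determinant one, so \eqref{eq:had} is Hadamard's inequality.

Let $\Xi$ be the lower shift matrix, so that $\Id-\Xi$ has rows $d_m\T$. For $0<s\le1$, put
\[
\Omega=(\Id-(1-s)\Xi)^{-1}(\Id-\Xi)=\Id-s\sum_{i\ge1}(1-s)^{i-1}\Xi^i .
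\]
This matrix has determinant one, its rows have squared norm at most $1+s$, and its first factor has norm at most $1/s$. The arithmetic-geometric mean inequality for the eigenvalues of $\Omega(\Id+\lambda Q^{-1})\Omega\T$ gives
\[
\log\det(\Id+\lambda Q^{-1})\le M\log(1+s+\lambda\epsilon/s^2).
\]
Take $s=\min\{1,(\lambda\epsilon)^{1/3}\}$, and note that $\log(2+y)\le2y^{1/3}$ for $y\ge1$.
\end{IEEEproof}

Suppose that all $a_m>0$, that $B\T x=d_m$, and that $x$ vanishes wherever $w_l=0$. The Gauss--Markov theorem for the linear model gives
\begin{equation}\label{eq:dual}
d_m\T Q(a)^{-1}d_m\le x\T Kx+\sum_{i,l}\frac{x_{i,l}^2}{a_i^2w_l}.
\end{equation}
For $m\ge1$, let $x$ be $w_l/w_k^+$ on the first $k$ samples of symbol $m$, and $-w_l/w^-_{k'}$ on the last $k'$ samples of symbol $m-1$. Then $x\T\Theta$ is a convex combination of increments, so
\begin{equation}\label{eq:edge}
d_m\T Q(a)^{-1}d_m\le\max_{0\le t\le(k+k')/L}v(t)+\frac1{a_m^2w_k^+}+\frac1{a_{m-1}^2w_{k'}^-}.
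\end{equation}
Under $(\mathrm H_\nu)$, the terms with $m=0$ satisfy $d_0\T Q^{-1}d_0\le\sigma^2+a_0^{-2}$ and $u_0\T Qu_0\le\|a\|^2$. They have no effect on the limits $M\to\infty$ below. Taking $k=k'=L$ also gives
\begin{equation}\label{eq:crude}
d_m\T Q_P^{-1}d_m\le4\sigma^2+2\qquad(P\ge1).
\end{equation}

\begin{thm}{\bf Capacity to within a constant.}\label{th:gap}
There is an absolute constant $c$ such that, under $(\mathrm H_{1/2})$ and for all $P$, $L$ and $w$,
\[
\U-c(1+\sigma^4)\le\C\le\U .
\]
Moreover, for $P\ge1$ and all sufficiently large $M$,
\begin{equation}\label{eq:Cdet}
\Big|\C-\frac12\log P-\frac1{2M}\log\det Q_P\Big|\le c(1+\sigma^4).
\end{equation}
\end{thm}

\begin{IEEEproof}
If $P<1$, then $q\le P$ gives $\U<2$, and the claim is trivial. Let $P\ge1$. By \eqref{eq:szego}, \eqref{eq:reg} and \eqref{eq:crude}, inequality \eqref{eq:Cdet} holds with $\U$ in place of $\C$.

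Take $A_m$ i.i.d.\ uniform on $[\sqrt P/2,\sqrt P]$. Then $Q(A)\succeq Q_P/4$, so
\[
F(A)\ge\frac12\log P+\frac1{2M}\log\det Q_P-\log4-1 .
\]
Lem.~\ref{lem:inner} with $\nu=1/2$ and $\vartheta=1/4$, together with Th.~\ref{th:outer}, completes the proof.
\end{IEEEproof}

\begin{thm}{\bf Capacity to within a vanishing gap.}\label{th:vanish}
Fix $\sigma$, $\nu\in(1/2,1]$, and a waveform that gives positive mass to every subinterval of $[0,1]$. Then $\C-\F\to0$ as $\min\{P,L\}\to\infty$, uniformly over all phase processes that satisfy $(\mathrm H_\nu)$.
\end{thm}

\begin{IEEEproof}
By \eqref{eq:primal}, adding a positive constant to all $A_m$ does not decrease $F$, and $F(tA)\ge F(A)+2\log t$ for $0<t\le1$. Fix $r,s\in(0,1)$.

\emph{Achievability.} For each $\tau>0$, the intervals of length at least $\tau$ have $\mu$-mass bounded away from zero. So no run with $|J|\ge\tau$ is light once $P$ is large, and $\ell\to0$. If $\E\|A\|^2\le MP$, then $(1-s)A+s\sqrt P\mathbf1$ meets the hypotheses of Lem.~\ref{lem:inner} with $\vartheta=s^2$. Hence
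\[
\C\ge\F+2\log(1-s)-o(1).
\]

\emph{Converse.} Fix a density on $[1,2]$ with finite Fisher information $J_0$. Let $T_m/(s\sqrt P)$ be i.i.d.\ with this density, independent of everything else. For any admissible $A$, put $A'=A+T$. Data processing and de Bruijn's identity give
\[
\h(A+Z)\le\h(A'+Z)=\h(A')+I(Z;A'+Z)\le\h(A')+I(Z;T+Z)\le\h(A')+\frac{MJ_0}{2s^2P}.
\]
Also $Q(A)\preceq Q(A')$. Apply \eqref{eq:edge} to $Q(A')$ with $k=k'=\lceil\tau L\rceil$ and $\tau<1/4$. Since $A'_m\ge s\sqrt P$, the result is at most $\sigma^2(2\tau)^\nu+o(1)$, uniformly in $A'$. As $\tau$ is arbitrary, \eqref{eq:reg} shows that removing $\Id/(4r)$ from $Q(A')+\Id/(4r)$ costs $o(1)$ per symbol in the limit $M\to\infty$.

Finally, $A'/(1+2s)$ satisfies the power constraint. So \eqref{eq:finite} yields
\[
\C\le\F+2\log(1+2s)+r\log(4/e)+o(1).
\]
In both directions, the errors depend on the phase process only through $\sigma$ and $\nu$. Let $r,s\to0$.
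\end{IEEEproof}

\section{Degrees of Freedom Analysis}\label{sec:dof}

By \eqref{eq:had} and \eqref{eq:Cdet}, it is enough to study a phase jump at a single symbol boundary. Lower bounds on $\C$ come from estimators of the jump, through \eqref{eq:dual}. Upper bounds come from drifts that imitate the jump, as follows.

Let $f(t)=\int_0^tf'$, with $f'\in L^2$ compactly supported, and put $\|f\|_S^2=\frac1{2\pi}\int|\widehat{f'}|^2/(\omega^2S)$. We have $f(t)=\frac1{2\pi}\int\widehat{f'}(\omega)\frac{e^{j\omega t}-1}{j\omega}d\omega$. By Cauchy--Schwarz and \eqref{eq:spec}, $(\sum x_{i,l}f(t_{i,l}))^2\le\|f\|_S^2\,x\T Kx$ for every $x$. So, if $\|f\|_S<\infty$, the samples of $f$ equal $K^{1/2}z$ for some $z$ with $\|z\|\le\|f\|_S$. Then \eqref{eq:primal} gives
\begin{equation}\label{eq:test}
u_m\T Q(a)u_m\le\|f\|_S^2+\sum_{i,l}a_i^2w_l\big(1_{\{i\ge m\}}-f(t_{i,l})\big)^2 .
\end{equation}

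\begin{thm}{\bf Wiener phase noise with any pulse.}\label{th:wiener}
Let $S=\sigma^2/\omega^2$ with $\sigma>0$, and let $P\ge1$. For any $L$ and $w$, put
\[
\varepsilon_\pm=\min_{1\le k\le L}\Big\{\frac{\sigma^2k}L+\frac1{Pw_k^\pm}\Big\}.
\]
Then, with $c$ an absolute constant,
\[
\Big|\C-\frac12\log\frac P{\varepsilon_++\varepsilon_-}\Big|\le c(1+\sigma^4).
\]
\end{thm}

\begin{IEEEproof}
By \eqref{eq:edge}, $d_m\T Q_P^{-1}d_m\le\varepsilon_++\varepsilon_-$, which gives the lower bound.

For the upper bound, suppose that $\varepsilon_+\ge\varepsilon_-$. If $\sigma^2\le\varepsilon_+/2$, the choice $k=L$ shows that $P\le2/\varepsilon_+$, and $Q_P\preceq P\Id$ suffices. Otherwise let $k=\lfloor L\varepsilon_+/(2\sigma^2)\rfloor<L$. The definition of $\varepsilon_+$ gives $Pw_k^+\le2/\varepsilon_+$, with $w_0^+=0$. Let $f$ rise linearly from $0$ at time $m-1/L$ to $1$ at time $m+k/L$. By \eqref{eq:test},
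\[
u_m\T Q_Pu_m\le\frac L{\sigma^2(k+1)}+Pw_k^+\le\frac4{\varepsilon_+}\le\frac8{\varepsilon_++\varepsilon_-}.
\]
If $\varepsilon_->\varepsilon_+$, argue in the same way with a ramp on $[m-(k+1)/L,\,m]$.
\end{IEEEproof}

\begin{thm}{\bf Degrees of freedom.}\label{th:dof}
Assume $(\mathrm S_\beta)$, and write $\bar t=\min\{t,1-t\}$. The terms $O(1)$ below are uniform in $P\ge1$ and $L$.

(a) If $\gamma>0$ and $\mu(t)/\bar t^{\,\gamma-1}$ is bounded above and away from zero, then
\[
\C=\frac12\log P+\frac{\beta-1}2\log\min\big\{L,P^{1/(\beta+\gamma-1)}\big\}+O(1),
\]
and therefore
\begin{equation}\label{eq:dof}
D(\alpha)=\frac12+\frac{\beta-1}2\min\Big\{\alpha,\frac1{\beta+\gamma-1}\Big\}.
\end{equation}

(b) Over all pulses, $\sup_w\C=\frac12\log P+\frac12\log\min\{P,L^{\beta-1}\}+O(1)$. The corresponding GDoF, $\min\{1,(1+(\beta-1)\alpha)/2\}$, are attained for every $\alpha\ge0$ by the waveform $\mu_*(t)\propto1/(\bar t\log^2\bar t\,)$.
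\end{thm}

\begin{IEEEproof}
Here $c$ may depend on $S$ and $\mu$. Put $\tau=\max\{1/L,P^{-1/(\beta+\gamma-1)}\}\le1$ and $n=\lceil\beta/2\rceil$. For (a), it suffices to prove that
\[
u_m\T Q_Pu_m\le c\tau^{1-\beta},\qquad d_m\T Q_P^{-1}d_m\le c\tau^{\beta-1}\qquad(m\ge1).
\]
Spectral integrals are split at a fixed frequency beyond which $|\omega|^\beta S\in[s_0/2,2s_0]$.

\emph{Converse for (a).} Let $f_0$ be a smooth step that rises from $0$ to $1$ on $[0,1]$, and let $f(t)=f_0((t-m+1/L)/\tau)$. Then
\[
\|f\|_S^2\le c+c\int|\widehat{f_0'}(\omega\tau)|^2|\omega|^{\beta-2}d\omega\le c\tau^{1-\beta}.
\]
The sum in \eqref{eq:test} involves only the samples of symbol $m$ with $(l+1)/L<\tau$. It is empty if $\tau=1/L$. Otherwise it is at most $P\int_0^\tau\mu\le cP\tau^\gamma=c\tau^{1-\beta}$.

\emph{Achievability for (a).} If $\tau>1/(12n)$, use \eqref{eq:crude}. Otherwise let $k=\lceil\tau L\rceil\le2\tau L$, and number the samples so that symbol $m$ starts at $0$. Let $x$ equal $(-1)^p\binom np/k$ at position $i-3pk$, for $k\le i<2k$ and $0\le p\le n$. Then $B\T x=d_m$.

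The sample intervals used lie at distances between $\tau$ and $6n\tau\le1/2$ from the boundary. So their weights are at least $\tau^{\gamma-1}/(cL)$, and the sum in \eqref{eq:dual} is at most $c/(P\tau^\gamma)\le c\tau^{\beta-1}$. The trigonometric sum in \eqref{eq:spec} has modulus at most $|2\sin(3k\omega/2L)|^n$. Hence
\begin{equation}\label{eq:diff}
x\T Kx\le c\int\min\{1,|\omega\tau|\}^{2n}S(\omega)\,d\omega\le c\tau^{2n}+c\tau^{\beta-1}\le c\tau^{\beta-1}.
\end{equation}

\emph{Part (b).} The converse above with $\tau=1/L$ gives $u_m\T Q_Pu_m\le cL^{\beta-1}$ for every pulse, and $Q_P\preceq P\Id$ always holds. This proves the upper bound.

For $L\le n$, the lower bound follows from \eqref{eq:crude}. For $L>n$, give weight $1/(n+1)$ to the first sample and to each of the last $n$ samples. Let $x$ equal $(-1)^p\binom np$ at position $-p$, for $0\le p\le n$. Then \eqref{eq:dual} and \eqref{eq:diff} with $\tau=1/L$ give $d_m\T Q_P^{-1}d_m\le c(L^{1-\beta}+1/P)$.

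Finally, achievability in (a) uses only the lower bound on $\mu$. The waveform $\mu_*$ satisfies that bound for every $\gamma>0$. Let $\gamma\to0$ in \eqref{eq:dof}.
\end{IEEEproof}

\subsubsection*{Discussion}
For $\beta=2$ and $\gamma=1$, \eqref{eq:dof} is the GDoF curve of Th.~\ref{th:old}. Some values for large $\alpha$ are listed below.
\begin{center}
\begin{tabular}{l|ccc}
waveform & $\beta=2$ (Wiener) & $\beta=3$ & $\beta=4$\\\hline
cosine-squared \cite{GK17} ($\gamma=5$) & $7/12$ & $9/14$ & $11/16$\\
half-sine ($\gamma=3$) & $5/8$ & $7/10$ & $3/4$\\
rectangular ($\gamma=1$) & $3/4$ & $5/6$ & $7/8$\\
$\mu_*$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}
So the waveform question of \cite{BR17} has a positive answer: for Wiener noise, a non-uniform waveform increases the GDoF exactly when $\alpha>1/2$. The gain requires an unbounded waveform, because the converse in (a) with $\gamma=1$ applies to every bounded $\mu$. Waveforms that taper at the symbol edges lose degrees of freedom.

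\section{The Constant Term}\label{sec:const}

For rectangular pulses, $\F$ can be evaluated. For $a,b>0$, define
\begin{equation}\label{eq:kappa}
\kappa(a,b)=\frac1{\sin(\pi/\beta)}\cdot\frac{a^{-2/\beta}-b^{-2/\beta}}{a^{-2}-b^{-2}},
\end{equation}
extended continuously to $a=b$. Let $\mathcal T_\lambda$ be the Hilbert--Schmidt operator on $L^2(0,\infty)$ with kernel $\sqrt{\kappa(a,b)}\,e^{-\lambda(a^2+b^2)/2}$. Let $\Lambda_\beta=\|\mathcal T_1\|$, which is the largest eigenvalue of $\mathcal T_1$.

\begin{thm}{\bf High-SNR capacity for power-law spectra.}\label{th:const}
Assume $(\mathrm S_\beta)$ and $\mu=1$, and put $\delta=1-1/(2\beta)$. If $P\to\infty$ and $LP^{-1/\beta}\to\infty$, then
\[
\C=\delta\log\frac P\delta-\frac1{2\beta}\log(es_0)+\log\Lambda_\beta+o(1).
\]
\end{thm}

The function $\kappa$ is the information about a phase jump between symbols of amplitudes $a$ and $b$. It arises from the scaling limits of \eqref{eq:test} and \eqref{eq:dual}, which are
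\begin{align*}
\mathcal P(f;a,b)&=\frac1{2\pi}\int|\omega|^{\beta-2}|\widehat{f'}|^2+a^2\int_{-\infty}^0f^2+b^2\int_0^\infty(1-f)^2,\\
\mathcal V(k;a,b)&=\frac1{2\pi}\int|\omega|^{-\beta}|\hat k|^2+a^{-2}\int_{-\infty}^0k^2+b^{-2}\int_0^\infty k^2 .
\end{align*}
A real $f$ is admissible if it is smooth and equals $1_{\{t>0\}}$ outside a compact set. A real $k$ is admissible if $\int_0^\infty k=1$ and $k=\varphi^{(n)}$, with $\varphi\in C_c^\infty$ and $n=\lceil\beta/2\rceil$.

\begin{lem}\label{lem:WH}
Over admissible functions, $\inf_f\mathcal P(f;a,b)\le\kappa(a,b)$ and $\inf_k\mathcal V(k;a,b)\le1/\kappa(a,b)$.
\end{lem}

\begin{IEEEproof}
We use the classical Wiener--Hopf method; see \cite{CK} for a related use with noisy fractional Brownian motion. By monotonicity in $b$ and continuity of $\kappa$, we may assume $a\ne b$. Put $p=a^{-2}$ and $p'=b^{-2}$. For $\operatorname{Re}z>0$, let
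\[
\varrho(\omega)=\log\frac{1+p'|\omega|^\beta}{1+p|\omega|^\beta},\qquad
\Psi(z)=\frac1{2\pi}\int\frac{\varrho(\omega)\,d\omega}{z^2+\omega^2}=\frac1{2\pi}\int\frac{\varrho(\omega)}{j\omega}\frac{d\omega}{z-j\omega},\qquad\chi(z)=e^{z\Psi(z)}.
\]
Since $\varrho/\omega\in L^2$, the function $\Psi$ lies in the Hardy space $H^2$ of the half-plane. The real part of $z\Psi(z)$ is half the Poisson integral of the bounded function $\varrho$. Hence $\chi^{\pm1}$ are bounded, $|\chi(j\omega)|^2=e^{\varrho(\omega)}$, and $(\chi^{\pm1}-1)/z\in H^2$.

By the Paley--Wiener theorem, there are real functions $y_+,y_-\in L^2$, supported on $t>0$ and $t<0$ respectively, with
\[
\hat y_+=\frac{1-1/\chi}{j\omega},\qquad\hat y_-=\frac{\bar\chi-1}{j\omega}.
\]
Put $k_*=(y_++y_-)/(p'-p)$ and $f_*=1_{\{t>0\}}-pk_*-y_+$. Then $f_*=-pk_*$ for $t<0$, and $1-f_*=p'k_*$ for $t>0$. Substitution gives
\[
\hat k_*=\frac{|\omega|^\beta}{j\omega\chi\,(1+p|\omega|^\beta)},\qquad
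(|\omega|^{-\beta}+p)\hat k_*+\hat y_+=\frac1{j\omega},\qquad
\widehat{f_*'}=j\omega|\omega|^{-\beta}\hat k_* .
\]
By Plancherel's identity, $\mathcal P(f_*)=\mathcal V(k_*)=\mathcal L(k_*)$, where
\[
\mathcal L(k):=\frac1{2\pi}\int\frac{\overline{\hat k}}{j\omega}\,d\omega=\lim_{z\downarrow0}\int_0^\infty k(t)e^{-zt}dt .
\]
Because $\beta>1$, the functional $\mathcal L$ is continuous for the norm $\|k\|_*^2=\int(1+|\omega|^{-\beta})|\hat k|^2$. Its second form follows by dominated convergence. Thus
\[
\mathcal L(k_*)=\lim_{z\downarrow0}\frac{1-1/\chi(z)}{(p'-p)z}=\frac1{2\pi(p'-p)}\int\frac{\varrho(\omega)}{\omega^2}\,d\omega=\kappa(a,b),
\]
where we used $\int_0^\infty x^{-2}\log(1+x^\beta)dx=\pi/\sin(\pi/\beta)$. So $\mathcal P(f_*)=\kappa$, while $k_*/\kappa$ has $\mathcal L=1$ and $\mathcal V=1/\kappa$.

It remains to approximate by admissible functions. The difference between $f_*$ and any admissible $f$ lies in the Sobolev space of order $\beta/2$, in which $C_c^\infty$ is dense. Functions with $\hat k\in C_c^\infty(\mathbb R\setminus\{0\})$ are dense for $\|\cdot\|_*$, and each is $\varphi^{(n)}$ for a Schwartz function $\varphi$. Since $2n\ge\beta$, approximating $\varphi$ by $C_c^\infty$ functions in the Sobolev norm of order $n$ approximates $k$ in $\|\cdot\|_*$. Dividing by $\mathcal L$ restores the normalization.
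\end{IEEEproof}

\begin{IEEEproof}[Proof of Th.~\ref{th:const}]
By Th.~\ref{th:vanish}, it suffices to evaluate $\F$. Put $\tau=(s_0P)^{-1/\beta}$ and $\Delta=1/(L\tau)$. Both tend to zero, and $P\tau=\tau^{1-\beta}/s_0$.

\emph{Localization.} For fixed admissible $f$ and $k$, we claim that
\begin{align}
u_m\T Q(\sqrt Pa)u_m&\le(1+o(1))\,P\tau\,\mathcal P(f;a_{m-1},a_m),\label{eq:loc1}\\
d_m\T Q(\sqrt Pa)^{-1}d_m&\le(1+o(1))\,(P\tau)^{-1}\mathcal V(k;a_{m-1},a_m),\label{eq:loc2}
\end{align}
uniformly in $M$, $m\ge1$ and $a$.

For \eqref{eq:loc1}, insert $f((t-m)/\tau)$ in \eqref{eq:test}. For small $\tau$, only symbols $m-1$ and $m$ contribute to the sum, and they give Riemann sums of step $\Delta$. In $\|\cdot\|_S^2$, a fixed low-frequency band contributes $O(1)=o(P\tau)$. Dominated convergence applies to the rest after rescaling $\omega$ by $\tau$.

For \eqref{eq:loc2}, let $x_i=\Delta^{1-n}(\nabla^n\varphi)(i\Delta)$, where $\nabla\varphi(t)=\varphi(t)-\varphi(t-\Delta)$ and symbol $m$ starts at $i=0$. Then $\sum_ix_i=0$, and $x_i/\Delta-k(i\Delta)\to0$ uniformly. In particular $\sum_{i\ge0}x_i\to1$, so a rescaling by $1+o(1)$ gives $B\T x=d_m$. The sum in \eqref{eq:dual} again consists of two Riemann sums. The function $\sum_ix_ie^{-j\omega i\Delta}$ tends to $\hat k(\omega)$ and is bounded by $c\min\{1,|\omega|^n\}$. So $x\T Kx$ is handled by dominated convergence, the low band contributing $O(\tau^{2n})=o(\tau^{\beta-1})$.

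The three coefficients in each bound converge separately, and a coefficient whose limit is zero vanishes identically. This gives the uniformity in $a$.

Choose admissible sequences $(f_i)$ and $(k_i)$ whose coefficient triples are dense among all such triples. Put $\mathcal P_N=\min_{i\le N}\mathcal P(f_i)$ and $\mathcal V_N=\min_{i\le N}\mathcal V(k_i)$. For fixed $N$, the bounds \eqref{eq:loc1} and \eqref{eq:loc2} hold with $\mathcal P_N$ and $\mathcal V_N$. By Lem.~\ref{lem:WH}, these functions decrease pointwise to limits that are at most $\kappa$ and $1/\kappa$. Also, homogeneity of $\kappa$ gives $\|\mathcal T_\lambda\|=\lambda^{-\delta}\Lambda_\beta$. Write $F_0=\frac12\log P+\frac12\log(P\tau)-1$.

\emph{Converse.} Let $\mathcal T^{(N)}$ be $\mathcal T_\delta$ with $\kappa$ replaced by $\mathcal P_N$. For $\E\|A\|^2\le M$, Gibbs' inequality gives
\begin{align*}
\h(A)+\frac12\sum_{m\ge1}\E\log\mathcal P_N(A_{m-1},A_m)
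&\le M\delta+\log\int e^{-\delta\|a\|^2}\prod_{m\ge1}\sqrt{\mathcal P_N(a_{m-1},a_m)}\,da\\
&\le M\delta+(M-1)\log\|\mathcal T^{(N)}\|+O(1).
\end{align*}
By \eqref{eq:had} and \eqref{eq:loc1}, $\F\le F_0+\delta+\log\|\mathcal T^{(N)}\|+o(1)$. As $N\to\infty$, the kernels converge in Hilbert--Schmidt norm to a nonnegative kernel dominated by that of $\mathcal T_\delta$. Hence
\[
\F\le F_0+\delta+\log\|\mathcal T_\delta\|+o(1).
\]

\emph{Achievability.} The kernel of $\mathcal T_\delta$ is symmetric and positive, so it has a positive unit eigenfunction $\phi$ with eigenvalue $\|\mathcal T_\delta\|$. Let $A$ be the stationary Markov chain with pair density $\phi(a)\mathcal T_\delta(a,b)\phi(b)/\|\mathcal T_\delta\|$. The eigenvalue equation gives $\phi(a)\le c(1+a)e^{-\delta a^2/2}$, so the expectations below are finite.

We have $\langle\phi,\mathcal T_\lambda\phi\rangle\le\lambda^{-\delta}\Lambda_\beta$, with equality at $\lambda=\delta$. Equating the logarithmic derivatives there gives $\E A_m^2=1$. From the pair density,
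\[
\h(A_1|A_0)+\tfrac12\E\log\kappa(A_0,A_1)=\delta+\log\|\mathcal T_\delta\| .
\]
Applying \eqref{eq:had} and \eqref{eq:loc2} to $\sqrt PA$ gives
\[
\F\ge F_0+\h(A_1|A_0)-\tfrac12\E\log\mathcal V_N(A_0,A_1)-o(1).
\]
By monotone convergence in $N$, this matches the converse. Thus $\F=F_0+\delta-\delta\log\delta+\log\Lambda_\beta+o(1)$, which is the stated formula.
\end{IEEEproof}

For the channel of \cite{BR17} we have $\kappa(1,1)=1/2$. When $L\gg\sqrt P$, Lem.~\ref{lem:det} and \eqref{eq:loc1}--\eqref{eq:loc2} then show that the closed form \eqref{eq:U} is already below \eqref{eq:old}, by $\frac12\log(\pi e^3/4)\approx1.38$ nats as $P\to\infty$.

\section{Conclusion}\label{sec:concl}

One Fisher information matrix gives an outer bound for the oversampled channel with any time-limited pulse and any Gaussian phase spectrum. Under $(\mathrm H_{1/2})$, the bound is tight to within a constant that depends only on $\sigma$. Under the hypotheses of Th.~\ref{th:vanish}, its refinement is asymptotically exact. The pre-log $3/4$ of \cite{BR17} is one value in a family indexed by the spectral tail and by the edges of the waveform.

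Several problems remain. The absolute constant in Th.~\ref{th:gap} has not been evaluated. Some dependence on $\sigma$ is unavoidable there, since the pre-log vanishes for very strong Wiener noise and $L\ge P^2$ \cite[Ths.~11 and 12]{BR20}. For phases too rough to satisfy $(\mathrm H_{1/2})$, only the outer bound is proved. Overlapping pulses and fading inside a sample are not covered.

\begin{thebibliography}{99}
\bibitem{BR17} L.~Barletta and S.~Rini, ``Capacity outer bound and degrees of freedom of Wiener phase noise channels with oversampling,'' arXiv:1705.08148, 2017.
\bibitem{Lap} A.~Lapidoth, ``On phase noise channels at high SNR,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2002, pp.~1--4.
\bibitem{BRgap} L.~Barletta and S.~Rini, ``Capacity of discrete-time Wiener phase noise channels to within a constant gap,'' arXiv:1701.04982, 2017.
\bibitem{GK14} H.~Ghozlan and G.~Kramer, ``Phase modulation for discrete-time Wiener phase noise channels with oversampling at high SNR,'' arXiv:1405.2605, 2014.
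\bibitem{BK15} L.~Barletta and G.~Kramer, ``Upper bound on the capacity of discrete-time Wiener phase noise channels,'' arXiv:1411.0390, 2014.
\bibitem{BR20} L.~Barletta and S.~Rini, ``On the capacity of the oversampled Wiener phase noise channel,'' arXiv:2001.07485, 2020.
\bibitem{BKlow} L.~Barletta and G.~Kramer, ``Lower bound on the capacity of continuous-time Wiener phase noise channels,'' arXiv:1503.03223, 2015.
\bibitem{GK17} H.~Ghozlan and G.~Kramer, ``Models and information rates for Wiener phase noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1503.03130.
\bibitem{Ef} S.~Y.~Efroimovich, ``Information contained in a sequence of observations,'' \emph{Probl. Inf. Transm.}, vol.~15, no.~3, pp.~24--39, 1979 (in Russian).
\bibitem{ALPC} E.~Aras, K.-Y.~Lee, A.~Pananjady, and T.~A.~Courtade, ``A family of Bayesian Cram\'er-Rao bounds, and consequences for log-concave priors,'' arXiv:1902.08582, 2019.
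\bibitem{WM} N.~Wiener and P.~Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol.~98, pp.~111--150, 1957.
\bibitem{CB} B.~S.~Clarke and A.~R.~Barron, ``Jeffreys' prior is asymptotically least favorable under entropy risk,'' \emph{J. Statist. Plann. Inference}, vol.~41, no.~1, pp.~37--60, 1994.
\bibitem{YC} S.~Yang and R.~Combes, ``From Bayesian asymptotics to general large-scale MIMO capacity,'' arXiv:2504.13325, 2025.
\bibitem{CK} P.~Chigansky and M.~Kleptsyna, ``Estimation of the Hurst parameter from continuous noisy data,'' arXiv:2205.11092, 2022.
\end{thebibliography}

\end{document}
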